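# Deterministic (1+ε)-approximation of k-means and k-median in time linear in n, for fixed k and ε, in ℓ_p (p < ∞) and in norms of nontrivial type

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic $(1+\varepsilon)$-approximation algorithm for $k$-means and $k$-median clustering of $n$ points in $\ell_p^d$, for every fixed $1\le p<\infty$. It takes time $2^{\mathrm{poly}(k/\varepsilon)}nd$ on a real RAM, which is the bound that Kumar, Sabharwal and Sen obtained in Euclidean space by random sampling. The algorithm extends to every norm of nontrivial type and every unconditional $q$-concave norm, when the constants in these conditions are fixed and the norm is given by an oracle in well-rounded coordinates. The time is then linear in $n$ and polynomial in $d$. The hypotheses cannot simply be dropped: for norms arbitrarily close to $\ell_1$, even randomized algorithms for $k=2$ need $d^{\Omega(1/\varepsilon)}$ oracle calls.

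## 1. Introduction

Given $n$ points $P\subset\mathbb R^d$, a norm $\|\cdot\|$ and a fixed exponent $z\ge1$, we seek a set $K$ of $k$ centers, anywhere in $\mathbb R^d$, that minimizes
$$\Delta(P,K)=\sum_{x\in P}\min_{c\in K}\|x-c\|^z .$$
The case $z=2$ is $k$-means and the case $z=1$ is $k$-median.

Kumar, Sabharwal and Sen [17] showed that Euclidean $k$-means can be approximated within $1+\varepsilon$ in time $O(nd)$ when $k$ and $\varepsilon$ are fixed. Their main tool is the Superset Sampling Lemma: a constant number of random points yields a short list of centers, one of which is likely to be nearly optimal for a given large but unknown cluster. The lemma uses random bits, and its proof uses a Euclidean variance identity. We show that neither is needed.

### 1.1. Related work

The approach of [17] builds on a sampling lemma of Inaba, Katoh and Imai [14], and the journal version also treats Euclidean $k$-median. Ackermann, Blömer and Sohler [1] extended it to all dissimilarities whose single-center problem can be solved from a small random sample. Feldman, Monemizadeh and Sohler [10] reduced the exponential term for Euclidean $k$-means to $2^{\tilde O(k/\varepsilon)}$. Nearly matching conditional lower bounds appear in [7, 16]. All these algorithms are randomized.

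The closest earlier result is due to Cohen-Addad, Saulpic and Schwiegelshohn [8], who studied the power of randomness in high-dimensional clustering. They gave deterministic schemes for Euclidean $k$-means and $k$-median with running time $2^{k^2\log^3k/\varepsilon^{O(1)}}\mathrm{poly}(nd)$. For binary vectors under Hamming distance, the deterministic scheme of Fomin et al. [11] has a running time whose degree grows with $k$ and $1/\varepsilon$. We know of no earlier deterministic linear time scheme for Euclidean $k$-median, or for either objective in $\ell_p$ with $p\ne2$.

Some assumption on the space is necessary. In a general metric, the 1-median can be approximated within $1+\varepsilon$ in randomized linear time [15], while no deterministic linear time algorithm achieves any constant factor [4]. In $\ell_\infty$, both problems are NP-hard to approximate within some constant factor, already for constant $k$ [6].

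### 1.2. Our contributions

We use a real RAM on which fixed real powers take unit time. A general norm is given by an oracle that returns $\|x\|$ and a subgradient at $x$ in time $\tau\ge d$. We are also given a number $\kappa$ such that
$$\|x\|\le\|x\|_2\le\kappa\|x\|\quad\text{for all }x.$$
By John's theorem, every norm has coordinates in which $\kappa=\sqrt d$. Type and concavity are defined in Section 2.

**Theorem 1.1.** *Fix $z\ge 1$. A deterministic algorithm finds $k$ centers of cost at most $1+\varepsilon$ times the optimum*

*(a) in time $2^{\mathrm{poly}(k/\varepsilon)}nd$ in $\ell_p^d$, for each fixed $1\le p<\infty$;*

*(b) in time $2^{\mathrm{poly}(k/\varepsilon)}n(\kappa^2+d)\tau$ if the norm has type $p>1$ with constant $T$, or is unconditional and $q$-concave with constant $M$.*

*The algorithm and the polynomial depend on $z$ and on the fixed parameters $p,T$ or $q,M$.*

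Part (b) covers the Schatten norms with $1<p<\infty$, the subspaces of any uniformly convex space, and all norms within a constant factor of these. Part (a) covers Hamming $k$-median, since each center can be replaced by the majority vector of its cluster.

**Theorem 1.2.** *Fix $z\ge1$, $0<\eta\le1/2$ and an integer $t\ge1$, and let $\varepsilon=\eta/(100t)$. For infinitely many $d$ there is a set of at most $d$ points in $\mathbb R^d$ with the following property. Suppose a randomized algorithm finds a $(1+\varepsilon)$-approximation for $k=2$ with probability at least $2/3$, for every norm satisfying $\|x\|_1\le\|x\|\le(1+2\eta)\|x\|_1$. Then it makes at least $d^{t/25}$ oracle calls in the worst case.*

A Banach space without nontrivial type contains almost isometric copies of every $\ell_1^d$ [23]. The two theorems therefore give a dichotomy.

**Corollary 1.3.** *Let $X$ be a Banach space. Consider all norms that are 2-isomorphic to finite-dimensional subspaces of $X$, given by oracles with $\kappa\le2\sqrt d$. If $X$ has nontrivial type, this class has a deterministic scheme with running time $2^{\mathrm{poly}(k/\varepsilon)}nd\tau$. Otherwise it has no scheme making $f(k,\varepsilon)\,\mathrm{poly}(nd)$ oracle calls, for any $f$, even with randomization.*

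The idea of the algorithm is as follows. To find a center for an unknown large cluster, we keep weights on the points and solve the weighted single-center problem. If the solution is bad for the cluster, its subgradients distinguish the cluster from the weights along some direction. We guess that direction and update the weights. A constant number of updates suffices.

The main difficulty is to list the possible directions without sampling. We first do this in polynomial time, using Walsh functions. The degree of the polynomial does not depend on the accuracy, and this allows a merge-and-reduce process to bring the time down to linear.

## 2. Preliminaries

Point sets are multisets, $\mathbb E_{x\in G}$ is the average over $G$, and $\mathcal B(a,\rho)$ is a closed ball. The optimal cost with $k$ centers is $\Delta_k(P)$. The unit ball of a space $Y$ is $B_Y$, and its dual is $Y^*$. The parameters $\varepsilon,\delta,\beta$ lie in $(0,1/2]$. We put $\Lambda=d$ in case (a), where $\tau=O(d)$, and $\Lambda=(\kappa^2+d)\tau$ in case (b). Order statistics are found by deterministic linear time selection. The $\sigma_i$ are independent uniform signs.

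**Definition 2.1.** A space has *type* $p\in(1,2]$ with constant $T$ if, for all vectors $v_i$,
$$\Big(\mathbb E\big\|\textstyle\sum_i\sigma_iv_i\big\|^2\Big)^{1/2}\le T\Big(\sum_i\|v_i\|^p\Big)^{1/p}.$$
It has *nontrivial type* if this holds for some $p>1$ and some $T$.

**Definition 2.2.** A norm is *unconditional* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. It is *$q$-concave* with constant $M$, where $1\le q<\infty$, if also
$$\Big(\sum_i\|v_i\|^q\Big)^{1/q}\le M\Big\|\big(\textstyle\sum_i|v_i|^q\big)^{1/q}\Big\|.$$
Here operations on vectors are coordinatewise. The space $\ell_p$ satisfies this with $q=p$ and $M=1$.

### 2.1. Properties of spaces of nontrivial type

We search for centers in an auxiliary space $Y$ of dimension at most $d$. Call $Y$ *admissible* if:

- it has nontrivial type, with fixed parameters;
- its norm and subgradients can be computed in time $O(\tau)$;
- after a known rescaling of coordinates, $\|v\|_Y\le\|v\|_r\le\kappa_Y\|v\|_Y$ for a fixed $r\ge2$, where $\kappa_Y^r\tau=O(\Lambda)$.

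Let $\theta_m(Z)$ be the least $\theta$ such that $\mathbb E\|\frac1m\sum_{i\le m}\sigma_iv_i\|^2\le\theta^2\cdot\frac1m\sum_i\|v_i\|^2$ for all $v_1,\dots,v_m\in Z$.

**Fact 2.3.** *If a finite-dimensional space $Y$ has type $p>1$ with constant $T$, then $\theta_m(Y)$ and $\theta_m(Y^*)$ are at most $T'm^{-\alpha}$, where $T'$ and $\alpha>0$ depend only on $p$ and $T$.*

For $Y$ this is immediate. For $Y^*$ it follows from the classical theorem that a Banach space has nontrivial type if and only if its dual does [13, 23]. To get uniform constants, apply that theorem to the $\ell_2$-sum of a dense sequence of such spaces $Y$.

The next two lemmas are standard. In both, $Y$ is admissible.

**Lemma 2.4.** *Let $Z$ be $Y$ or $Y^*$, and let $\mu$ be a finitely supported probability measure on $B_Z$. A subset of $B_{Z^*}$ whose elements have pairwise $L_1(\mu)$-distance greater than $\delta$ has size at most $2^{\mathrm{poly}(1/\delta)}$.*

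*Proof.* Draw $v_1,\dots,v_m$ independently from $\mu$. Symmetrization and the contraction principle give
$$\mathbb E\sup_{u\in2B_{Z^*}}\Big(\|u\|_{L_1(\mu)}-\frac1m\sum_i|u(v_i)|\Big)\le4\,\mathbb E\Big\|\frac1m\sum_i\sigma_iv_i\Big\|\le4\theta_m(Z).$$
This is at most $\delta/2$ for some $m=\mathrm{poly}(1/\delta)$. Fix a sample for which the supremum is at most $\delta/2$. Any two elements of the subset then differ by more than $\delta/2$ at some $v_i$. Hence there are at most $(4/\delta+1)^m$ of them. ∎

The following is mirror descent [22], with the treatment of constraints from [9].

**Lemma 2.5.** *Let $J=\lceil(16\kappa_Y/\delta)^r\rceil$. There is a deterministic rule, taking time $O(\tau)$ per step, that chooses $c_t\in B_Y$ from $g_1,\dots,g_{t-1}$ so that, for all $g_1,\dots,g_J\in B_{Y^*}$,*
$$\frac1J\sum_{t\le J}g_t(c_t-v)\le\delta\quad\text{for every }v\in B_Y.$$

*Proof.* Let $s=r/(r-1)$, $\lambda=\delta/16$ and $u_1=0$. Put
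$$y_t=\lambda\,\mathrm{sgn}(u_t)|u_t|^{s-1},\qquad c_t=y_t/\max(1,\|y_t\|_Y),\qquad u_{t+1}=u_t-\tilde g_t.$$
Here $\tilde g_t=g_t$ if $\|y_t\|_Y\le1$. Otherwise $\tilde g_t=g_t+\varphi_t$, where $\varphi_t$ is a subgradient of the norm at $y_t$. In the latter case $g_t(c_t-y_t)\le\|y_t\|_Y-1\le\varphi_t(y_t-v)$. So in both cases $g_t(c_t-v)\le\tilde g_t(y_t-v)$.

We have $\|\tilde g_t\|_s\le2$. Summing the inequality $|a+b|^s\le|a|^s+s\,\mathrm{sgn}(a)|a|^{s-1}b+2|b|^s$ over coordinates and steps gives
$$\sum_t\tilde g_t(y_t)\le\frac\lambda s\big(8J-\|u_{J+1}\|_s^s\big).$$
By Young's inequality,
$$-\sum_t\tilde g_t(v)\le\kappa_Y\|u_{J+1}\|_s\le\frac\lambda s\|u_{J+1}\|_s^s+\frac{\kappa_Y^r}{\lambda^{r-1}}.$$
The two bounds add up to at most $9\lambda J\le\delta J$. ∎

In particular, by taking every $g_t=-g$ and averaging the $c_t$, we can maximize any $g\in B_{Y^*}$ over $B_Y$ to within $\delta$ in time $\mathrm{poly}(1/\delta)\Lambda$.

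## 3. A linear time algorithm for norming sets

Let $Y$ be admissible, and let $f_1,\dots,f_n\in B_{Y^*}$ have positive weights $\mu_i$ that sum to 1. A set $V\subset B_Y$ is *$\delta$-norming* if
$$\max_{v\in V}\sum_i\mu_ib_if_i(v)\ge\Big\|\sum_i\mu_ib_if_i\Big\|-\delta\qquad\text{for every }b\in[-1,1]^n.$$

**Theorem 3.1.** *A $\delta$-norming set of size $2^{\mathrm{poly}(1/\delta)}$ can be computed deterministically in time $2^{\mathrm{poly}(1/\delta)}n\Lambda$.*

The proof uses three lemmas. By Fact 2.3, fix a constant $m$ with $\theta_m(Y^*)\le1/2$. For $F:\mathbb F_2^r\to Y^*$, where $r$ now denotes any positive integer, write $\hat F(\xi)=\mathbb E_x(-1)^{\xi\cdot x}F(x)$. The first lemma is a simple form of Bourgain's Hausdorff–Young inequality [2].

**Lemma 3.2.** $\big(\mathbb E_\xi\|\hat F(\xi)\|^2\big)^{1/2}\le2^{1-r/m}\big(\mathbb E_x\|F(x)\|^2\big)^{1/2}$.

*Proof.* Let $W_r\le1$ be the best constant. Transforming two groups of variables in turn shows that $W_{r+r'}\le W_rW_{r'}$. For $r=m$, translation invariance gives
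$$\hat F(\xi)=\mathbb E_x(-1)^{\xi\cdot x}\,\frac1m\sum_{j\le m}(-1)^{\xi_j}F(x+e_j).$$
The signs $(-1)^{\xi_j}$ are independent, so Jensen's inequality gives $W_m\le\theta_m(Y^*)\le1/2$. Hence $W_r\le2^{-\lfloor r/m\rfloor}$. ∎

Lafforgue [18] used estimates of this kind to construct expanders for spaces of nontrivial type. We need only the following elementary consequence.

**Lemma 3.3.** *Let $N=2^r$. In time $N^{O(1)}$, with an exponent independent of $\delta$, one can list at most $N^{2m}$ subsets of $\mathbb F_2^r$, each of size at most $\mathrm{poly}(1/\delta)$, with the following property. For every $F:\mathbb F_2^r\to B_{Y^*}$, some listed set $H$ satisfies $\|\mathbb E_{x\in H}F(x)-\mathbb E_xF(x)\|\le\delta$.*

*Proof.* Give $\mathbb F_2^r$ the structure of a field, and fix a subspace $A$ of dimension $a=\lceil r/2m\rceil$. For $y\ne0$ let $H_y=(yA)^\perp$, which has dimension $r-a$. Then
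$$\mathbb E_{x\in H_y}F(x)-\mathbb E_xF(x)=\sum_{u\in A\setminus\{0\}}\hat F(uy).$$
If $y$ is uniform among the nonzero elements, so is each $uy$. By Lemma 3.2, for some $y$ the right side has norm at most $2^a\cdot2\cdot2^{1-r/m}\le8\cdot2^{-r/2m}$.

Try every $y$, choose a basis of $H_y$, and repeat inside $H_y$. Stop when the dimension is at most $r_0=\lceil2m\log_2(24m/\delta)\rceil$, and list the resulting subspace. Each step multiplies the dimension by at most $1-1/2m$, so there are at most $2^{2mr}$ sequences of choices. The dimensions strictly decrease, so one sequence has total error at most $\sum_{j>r_0}8\cdot2^{-j/2m}\le\delta$. Finally, $2^{r_0}=\mathrm{poly}(1/\delta)$. ∎

To reach linear time we need a summary that can be merged. Given a partition of the indices, let $\bar f_i$ be the weighted mean of the functionals in the cell containing $i$. Following the idea of weak regularity [12], call the partition *$\delta$-regular* if
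$$\sum_i\mu_i|f_i(v)-\bar f_i(v)|\le\delta\qquad\text{for every }v\in B_Y.$$
We obtain such a partition from packing bounds, much as in [20].

**Lemma 3.4.** *There is a constant $C\ge2$ such that, for $N$ weighted functionals, a $\delta$-norming set and a $\delta$-regular partition, each of size at most $2^{\delta^{-C}}$, can be computed in time $O(N^C2^{\delta^{-C}}\Lambda)$.*

*Proof.* Let $\zeta=\delta/20$, and let $2^r$ be the least power of two that is at least $N/\zeta$. Choose a map $\pi$ from $\mathbb F_2^r$ to the indices under which each $i$ has probability within $2^{-r}$ of $\mu_i$.

For each set $H$ from Lemma 3.3 with accuracy $\zeta$, and each $\tilde b:H\to\zeta\mathbb Z\cap[-1,1]$, maximize $\mathbb E_{x\in H}\tilde b(x)f_{\pi(x)}$ over $B_Y$ to within $\zeta$. Given $b\in[-1,1]^N$, apply Lemma 3.3 to $F(x)=b_{\pi(x)}f_{\pi(x)}$. One of the functionals we maximized is within $3\zeta$ of $\sum_i\mu_ib_if_i$, because rounding $\mu$, passing to $H$ and rounding $b$ cost $\zeta$ each. So the maximizers form a $7\zeta$-norming set.

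Greedily keep a maximal subset $V$ whose pairwise $L_1(\mu)$-distances exceed $\zeta$. It is $8\zeta$-norming. Its size is at most $L$, where $L=2^{\mathrm{poly}(1/\zeta)}$ is the bound of Lemma 2.4.

For the partition, start with $W=V$ and repeat the following round while $W\neq\emptyset$. Greedily choose representatives among the $f_i$ whose pairwise distances $\mathbb E_{v\in W}|f(v)-f'(v)|$ exceed $\zeta$. By Lemma 2.4 there are at most $L$. Assign each $f_i$ to a representative $f_i'$ within distance $\zeta$. By Markov's inequality, at least half of the $v\in W$ satisfy
$$\sum_i\mu_i|f_i(v)-f_i'(v)|\le2\zeta.$$
Remove these from $W$.

The common refinement of the assignments has at most $L^{1+\log_2L}$ cells. For every $v'\in V$, the function $i\mapsto f_i(v')$ is within $2\zeta$ in $L_1(\mu)$ of a function that is constant on cells.

Now take any $v\in B_Y$. Let $s_i=\mathrm{sgn}(f_i(v)-\bar f_i(v))$ and $b_i=(s_i-\bar s_i)/2$, where the bar again denotes the cell mean. Then $|b_i|\le1$, and $b$ has mean zero on every cell. So for some $v'\in V$,
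$$\sum_i\mu_i|f_i(v)-\bar f_i(v)|=2\sum_i\mu_ib_if_i(v)\le2\sum_i\mu_ib_if_i(v')+16\zeta\le20\zeta.$$
The stated time and size bounds hold for a sufficiently large $C$. ∎

*Proof of Theorem 3.1.* We merge and reduce with growing blocks, as in deterministic constructions of ε-approximations [5]. Put
$$\delta_j=\frac{\delta}{2j^2},\qquad a_j=A\Big(1+\frac1{4C}\Big)^{j-1},\qquad N_j=2^{a_j}.$$
Choose $A=O(\delta^{-C})$ so that $a_j\ge4\delta_j^{-C}$ for all $j\ge1$. This is possible because $a_j$ grows geometrically in $j$ and $\delta_j^{-C}$ grows polynomially.

Stage $j$ starts with $n_j$ weighted functionals, where $n_1=n$. If $n_j\le N_j$, return the $\delta$-norming set that Lemma 3.4 gives for them. Otherwise split them into $\lceil n_j/N_j\rceil$ blocks of size at most $\lceil N_j\rceil$. Compute a $\delta_j$-regular partition of each block, with its weights normalized. Replace each cell by its mean, carrying the total weight of the cell.

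*Correctness.* Let $f_i'$ be the functional that represents $i$ in the last stage. For every $v\in B_Y$,
$$\sum_i\mu_i|f_i(v)-f_i'(v)|\le\sum_j\delta_j\le\delta.$$
So $\sum_i\mu_ib_if_i$ is within $\delta$ of $\sum_i\mu_ib_if_i'$. The latter is a weighted sum of the final functionals with coefficients in $[-1,1]$. The returned set is therefore $3\delta$-norming, and we rescale $\delta$.

*Time.* Each block leaves at most $N_j^{1/4}$ cells, so $n_{j+1}\le2n_jN_j^{-3/4}\le n_jN_j^{-1/2}$. Since $a_1+\dots+a_{j-1}=4C(a_j-A)$, we get $n_j\le n2^{-2C(a_j-A)}$. Stage $j$ therefore costs
$$O(n_jN_j^C\Lambda)=O(n2^{2CA-Ca_j}\Lambda).$$
The sum over all stages is $O(2^{2CA}n\Lambda)$. ∎

## 4. A deterministic superset lemma

The following statement replaces the Superset Sampling Lemma of [17]. Throughout this section the norm is as in Theorem 1.1.

**Lemma 4.1 (Superset Lemma).** *Given a point set $Q$, one can compute a list of $2^{\mathrm{poly}(1/\beta\varepsilon)}$ centers in time $2^{\mathrm{poly}(1/\beta\varepsilon)}|Q|\Lambda$ with the following property. For every $S\subseteq Q$ with $|S|\ge\beta|Q|$, some listed center $c$ satisfies $\Delta(S,c)\le(1+\varepsilon)\Delta_1(S)$.*

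We first prove a version with additive error, using multiplicative weights [19]. Reducing convex losses in a general norm to linear ones through subgradients is also central to [3].

**Lemma 4.2.** *Let $F_1,\dots,F_n$ be convex 1-Lipschitz functions on an admissible space $Y$, with values and subgradients computable in time $O(\tau)$. In time $2^{\mathrm{poly}(1/\beta\delta)}n\Lambda$ one can list $2^{\mathrm{poly}(1/\beta\delta)}$ points such that, for every set $G$ of at least $\beta n$ indices, some listed point $c$ satisfies*
$$\mathbb E_{i\in G}F_i(c)\le\min_{v\in B_Y}\mathbb E_{i\in G}F_i(v)+\delta.$$

*Proof.* Let $\eta=\delta/4$. We build a tree whose nodes are probability vectors $w$ on the indices. The root is uniform.

At a node $w$, run Lemma 2.5 with accuracy $\eta$ and $g_t=\sum_iw_ig_{i,t}$, where $g_{i,t}$ is a subgradient of $F_i$ at $c_t$. Add $\bar c=\mathbb E_tc_t$ to the list. Define the affine functions
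$$h_i(v)=\mathbb E_t\,g_{i,t}(c_t-v).$$
By convexity and Lemma 2.5, every $v\in B_Y$ satisfies
$$|h_i(v)|\le2,\qquad h_i(v)\ge F_i(\bar c)-F_i(v),\qquad\sum_iw_ih_i(v)\le\eta.\tag{1}$$
Use Theorem 3.1 to compute a $\beta\eta$-norming set $V$ for the linear parts of the $h_i$, with uniform weights. For each $v\in V$, create a child with weights proportional to $w_i(1+\eta h_i(v)/4)$. Stop at depth $\lfloor4\eta^{-2}\ln(1/\beta)\rfloor+1$. The time and size bounds follow.

Fix $G$, and suppose that $\bar c$ fails for $G$. By (1), some $v^*\in B_Y$ has $\mathbb E_{i\in G}h_i(v^*)>4\eta$. Applying the norming property to the indicator of $G$ gives $v\in V$ with $\mathbb E_{i\in G}h_i(v)>3\eta$.

Consider the potential $\Phi(w)=\mathbb E_{i\in G}\ln w_i$. We have $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$. So passing to the child of $v$ raises $\Phi$ by at least
$$\tfrac34\eta^2-\tfrac14\eta^2-\tfrac14\eta^2=\tfrac14\eta^2,$$
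where the last subtracted term accounts for normalization. Initially $\Phi=-\ln n$, and Jensen's inequality gives $\Phi\le-\ln|G|\le-\ln n+\ln(1/\beta)$ at all times. So failure cannot continue to the full depth. ∎

**Lemma 4.3.** *Given $U\subset\mathcal B(a,\rho)$, one can list $2^{\mathrm{poly}(1/\beta\delta)}$ centers in time $2^{\mathrm{poly}(1/\beta\delta)}|U|\Lambda$ such that, for every $G\subseteq U$ with $|G|\ge\beta|U|$, some listed center $c$ satisfies $\Delta(G,c)\le\Delta_1(G)+\delta\rho^z|G|$.*

*Proof.* If $\rho=0$, return $a$. Otherwise assume $a=0$ and $\rho=1$. An optimal center $c^*$ of $G$ has $\|c^*\|\le2$ and average cost at most 1.

Let $h(t)=t^z$ on $[0,4]$, continued along its tangent for $t>4$. The functions $F_x(c)=h(\|x-c\|)$ are convex and $L$-Lipschitz, with $L=z4^{z-1}$. Without knowing $G$, we construct an admissible space $Y$ and a number $R=\mathrm{poly}(1/\beta\delta)$ such that $\|v\|\le R\|v\|_Y$ and
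$$\min_{v\in B_Y}\mathbb E_{x\in G}F_x(v)\le\mathbb E_{x\in G}F_x(c^*)+\delta/2.\tag{2}$$

This suffices. Apply Lemma 4.2 to the functions $F_x/(LR)$ with accuracy $\delta/(2LR)$. It lists a point $c$ with $\mathbb E_{x\in G}F_x(c)\le\Delta_1(G)/|G|+\delta\le2$. Then $c$ is within distance 2 of some point of $G$, so $\|c\|\le3$. Hence $F_x(c)=\|x-c\|^z$ for all $x\in G$.

*Norms of nontrivial type.* Take $\|v\|_Y=\|v\|/2$ and $R=2$.

*Unconditional $q$-concave norms, including $\ell_p$.* Put
$$\gamma=\Big(\frac{\beta\delta}{4LM}\Big)^q,\qquad w=\frac1\gamma\,\mathbb E_{x\in U}|x|.$$
Then $\|w\|\le1/\gamma$. If $w=0$, all points are 0 and we return 0. Otherwise, for vectors supported where $w$ is positive, define
$$\|v\|_Y=\big(\|v^2/w\|\,/\,\|w\|\big)^{1/2}.$$
This is a rescaled 2-convexification [21]. Since $|v|\le(v^2/w+w)/2$, we may take $R=1/\gamma$.

To prove (2), obtain $c^\circ$ by clamping each coordinate $c_j^*$ to $[-w_j,w_j]$. Then $c^\circ\in B_Y$. Let $E_x=\{j:|x_j|>w_j\}$. Outside $E_x$, clamping does not increase the coordinatewise distance to $x$. Therefore
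$$\|x-c^\circ\|\le\|x-c^*\|+\|1_{E_x}c^*\|.$$
By Markov's inequality, each $j$ belongs to $E_x$ for at most a $\gamma$ fraction of $x\in U$. So $q$-concavity gives $\mathbb E_{x\in U}\|1_{E_x}c^*\|\le2M\gamma^{1/q}$. The average of $F_x$ over $G$ thus rises by at most $2LM\gamma^{1/q}/\beta=\delta/2$.

It remains to check admissibility. After rescaling coordinates, $\|v\|_Y=\|v^2\|^{1/2}$. This is the maximum of $(\sum_j\varphi_jv_j^2)^{1/2}$ over nonnegative $\varphi$ in the dual unit ball. So it is a norm, and one oracle call gives a subgradient. By $q$-concavity and Khintchine's inequality,
$$\Big(\mathbb E\big\|\textstyle\sum_i\sigma_iv_i\big\|_Y^{2q}\Big)^{1/q}\le M\Big\|\big(\mathbb E|\sum_i\sigma_iv_i|^{2q}\big)^{1/q}\Big\|\le2qM\sum_i\|v_i\|_Y^2.$$
Thus $Y$ has type 2 with constant $\sqrt{2qM}$. Once the basis vectors are normalized, $\|v\|_\infty\le\|v\|_Y\le\|v\|_2$, so we can take $r=2$ and $\kappa_Y=\sqrt d$. For $\ell_p$, the space $Y$ is a rescaled $\ell_{2p}$, and we take $r=2p$ and $\kappa_Y=1$. ∎

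To apply Lemma 4.3 we must find the position and scale of the cluster. A random point would give the position. We find it by pruning.

**Claim 4.4.** *Let $0<\theta\le1/10$. Let $R(a)$ be the least radius for which the ball around $a$ contains at least $(1-\theta)|U|$ points of $U$, and let $R^*=\min_aR(a)$. A point $a$ with $R(a)\le4R^*$ can be found in time $O(|U|\Lambda)$.*

*Proof.* Let $a^*$ attain $R^*$, and let $a$ be a coordinatewise median of $U$. For each coordinate $j$, at least $\frac25|U|$ points $x\in U\cap\mathcal B(a^*,R^*)$ have $|x_j-a_j^*|\ge|a_j-a_j^*|$. In $\ell_p$, summing over $j$ gives $\|a-a^*\|^p\le\frac52(R^*)^p$, and we are done.

In general, the same observation gives $\|a-a^*\|\le\kappa\sqrt d\,R^*$. Replace $a$ by the centroid $a'$ of $U\cap\mathcal B(a,R(a))$. At most a ninth of these points lie outside $\mathcal B(a^*,R^*)$, and all lie within $R^*+2R(a)$ of $a^*$. Hence $R(a')\le2R^*+\frac29R(a)$. After $O(\log(2\kappa d))$ repetitions, $R(a)\le4R^*$. ∎

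**Lemma 4.5.** *Given $Q$, one can list $2^{\mathrm{poly}(1/\beta)}$ points in time $2^{\mathrm{poly}(1/\beta)}|Q|\Lambda$ such that every $G\subseteq Q$ with $|G|\ge\beta|Q|$ has a point within $16\,\mathrm{diam}(G)$ of a listed point.*

*Proof.* Run the following procedure on $U=Q$.

1. If $|U|<\beta|Q|$, stop.
2. Find $a$ by Claim 4.4 with $\theta=\beta/10$, and list it. Put $\rho=R(a)$. If $\rho=0$, stop.
3. Apply Lemma 4.3 to $U\cap\mathcal B(a,\rho)$ with exponent 1, density $\beta/2$ and $\delta=1/16$. For each resulting center $c$, recurse on $U\cap\mathcal B(c,\rho/5)$.

Since $\rho/5<R^*$, each recursive call has fewer than $(1-\theta)|U|$ points. The depth is $O(\beta^{-1}\log(1/\beta))$, which gives the time and size bounds.

Suppose $G\subseteq U$, and let $D=\mathrm{diam}(G)$. The set $G'=G\cap\mathcal B(a,\rho)$ has at least $\beta|U|/2$ points. If $\rho\le16D$, then $a$ is the required point. Otherwise some center $c$ in Step 3 has average distance at most $D+\rho/16<\rho/8$ from $G'$. All of $G$ then lies within $\rho/8+D<\rho/5$ of $c$, so one recursive call retains $G$. That call does not stop in Step 1. As the depth is finite, the first case eventually occurs. ∎

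*Proof of Lemma 4.1.* Put
$$\gamma=\frac12\Big(\frac{\varepsilon}{2z7^z}\Big)^z,\qquad\delta=\frac{\varepsilon\gamma}{2\cdot67^z},\qquad g=\lceil\gamma\beta|Q|\rceil.$$
Take each point $a$ from Lemma 4.5 with density $\beta/2$. Take each radius $\rho$ that is the $g$-th, $2g$-th, … smallest distance from $a$ to a point of $Q$. There are at most $1/(\gamma\beta)$ such radii. Apply Lemma 4.3 to $Q\cap\mathcal B(a,\rho)$ with density $\beta/2$ and accuracy $\delta$, and return the union of the lists.

Let $c^*$ be an optimal center of $S$, and write $\Delta_1(S)=r^z|S|$. At least half of $S$ lies within $2r$ of $c^*$, so some $a$ satisfies $\|a-c^*\|\le66r$. All but $\gamma|S|$ points of $S$ then lie within $R=67r\gamma^{-1/z}$ of $a$. In particular, at least $g$ points do.

Let $\rho$ be the largest radius tried for $a$ that is at most $R$. At most $g-1<\gamma|S|$ points have distance in $(\rho,R]$ from $a$. So $G=S\cap\mathcal B(a,\rho)$ misses at most $2\gamma|S|$ points of $S$, and the list contains a center $c$ with
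$$\Delta(G,c)\le\Delta(G,c^*)+\delta R^z|S|=\Delta(G,c^*)+\tfrac\varepsilon2\Delta_1(S).$$

The average costs of $c$ and $c^*$ on $G$ are at most $4r^z$ and $2r^z$. Hence $\|c-c^*\|\le6r$. By the inequalities of Hölder and Minkowski, the remaining points satisfy
$$\Delta(S\setminus G,c)-\Delta(S\setminus G,c^*)\le6zr\sum_{x\in S\setminus G}(\|x-c^*\|+6r)^{z-1}\le z7^z(2\gamma)^{1/z}\Delta_1(S)=\tfrac\varepsilon2\Delta_1(S).$$
Adding the two estimates proves the lemma. ∎

## 5. A linear time algorithm for k-means and k-median clustering

### 5.1. Outline

We now use the halving strategy of [17]. If a cluster without a center forms a $\beta$ fraction of the remaining points, Lemma 4.1 supplies a center for it. Otherwise we assign the nearer half of the remaining points to the centers already chosen. The algorithm tries both options. The charging argument follows [1] and needs no irreducibility assumption.

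### 5.2. The algorithm

Let $\beta=\varepsilon/(32k^2)$. Call the procedure of Figure 1 on $(P,\emptyset,0)$, and output the recorded set of least value, padded to $k$ centers if necessary. Ties between distances are broken by a fixed order on $P$.

> **Cluster**$(Q,K,\mathrm{Sum})$
>
> 1. If $K\ne\emptyset$, record $K$ with value $\mathrm{Sum}+\Delta(Q,K)$. If $Q=\emptyset$, return.
> 2. If fewer than $k$ centers have been chosen, apply Lemma 4.1 to $Q$ with density $\beta$ and accuracy $\varepsilon/4$. For each listed $c$, call **Cluster**$(Q,K\cup\{c\},\mathrm{Sum})$.
> 3. If $K\ne\emptyset$, let $U$ be the $\lceil|Q|/2\rceil$ points of $Q$ nearest to $K$. Call **Cluster**$(Q\setminus U,K,\mathrm{Sum}+\Delta(U,K))$.

**Figure 1.** The clustering algorithm.

### 5.3. Correctness and running time

**Lemma 5.1.** *The output has cost at most $(1+\varepsilon)\Delta_k(P)$.*

*Proof.* Every recorded value is an upper bound on the cost of its center set. So it suffices to exhibit one small value.

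Let $P_1,\dots,P_k$ be optimal clusters, all initially *unserved*. Follow this path of calls:

- If $Q$ contains no point of an unserved cluster, stop.
- If an unserved cluster $P_j$ has $|P_j\cap Q|\ge\beta|Q|$, put $S_j=P_j\cap Q$. Take the branch of Step 2 whose center $c_j$ has $\Delta(S_j,c_j)\le(1+\varepsilon/4)\Delta_1(S_j)$, and declare $P_j$ served.
- Otherwise take Step 3.

The first call takes Step 2, because some cluster has at least $n/k$ points. Let
$$A=\sum_{j\text{ served}}\Delta(S_j,c_j)\le(1+\varepsilon/4)\Delta_k(P).$$
A point of $P_j$ that is still in $Q$ after $P_j$ is served belongs to $S_j$. So all such points contribute at most $A$ to the final value. It remains to bound the cost of points removed while their clusters are unserved.

Consider an application of Step 3 on the path, with $|Q|=N$. The number of unserved points in $Q$ is positive and less than $k\beta N$. Also $N>1/\beta\ge32$, since some unserved cluster has at least one and fewer than $\beta N$ points in $Q$. Let $t$ be the largest distance from a point of $U$ to $K$. The unserved points of $U$ cost at most $k\beta Nt^z$.

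Let $W$ be the $\lfloor N/4\rfloor$ points of $Q\setminus U$ nearest to $K$. At least $\lfloor N/4\rfloor-k\beta N\ge N/8$ of them belong to served clusters. Each of these contributes at least $t^z$ to $A$. So the unserved points of $U$ cost at most $8k\beta$ times the contribution of $W$ to $A$.

If the next step is again Step 3, it removes all of $W$. Hence the sets $W$ arising with the same $K$ are disjoint. The path has at most $k$ nonempty sets $K$, so the unserved points cost at most $8k^2\beta A=\varepsilon A/4$ in total. The final value is at most $(1+\varepsilon/4)^2\Delta_k(P)\le(1+\varepsilon)\Delta_k(P)$. ∎

**Lemma 5.2.** *The running time is $2^{\mathrm{poly}(k/\varepsilon)}n\Lambda$.*

*Proof.* Let $T(N,j)$ be the time for a call with $N$ points and $j$ centers still to choose. For some $L=2^{\mathrm{poly}(k/\varepsilon)}$,
$$T(N,j)\le LN\Lambda+L\,T(N,j-1)+T(\lfloor N/2\rfloor,j).$$
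The middle term is absent for $j=0$, and calls with no points are charged to their parents. Induction gives $T(N,j)\le2L(3L)^jN\Lambda$. ∎

Lemmas 5.1 and 5.2 prove Theorem 1.1.

## 6. A lower bound for norms close to ℓ₁

*Proof of Theorem 1.2.* Put $\theta=\eta/t$ and $n=tb$, where $b$ is large. Split $\{1,\dots,n\}$ into $t$ blocks of size $b$. Let $A$ be the matrix whose $t2^b$ columns are all the sign vectors on a single block, extended by zeros. For every $s\in\{\pm1\}^n$ there is a vector $y_s$ with $Ay_s=\theta s$ and $\|y_s\|_1=\eta$.

Let $d=n+t2^b$, and write vectors as $(u,y)$ with $u\in\mathbb R^n$. The input points are $x_i=(e_i,0)$.

For $\Sigma\subseteq\{\pm1\}^n$, let $\|(u,y)\|_\Sigma$ be the maximum of $\|(u,y)\|_1$ and the absolute values of the functionals
$$(1+\eta)u_i+\frac{\alpha}2\big(\theta u_i+(Ay)_i\big)+\frac{\alpha'}2\Big(\frac{\langle\sigma,Ay\rangle}n-\frac{\theta u_i}4\Big),$$
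over $i\le n$, $\sigma\in\Sigma$ and $\alpha,\alpha'\in\{0,1\}$. All coefficients have absolute value at most $1+2\eta$, so this norm is within the required factor of $\ell_1$. We compare
$$\Sigma_0=\{\pm1\}^n\qquad\text{and}\qquad\Sigma_s=\{\sigma:|\langle\sigma,s\rangle|\le n/4\}.$$

Under $\Sigma_s$, the point $x_i$ is at distance $1+\eta$ from $(0,s_iy_s)$. Indeed, the $\alpha$-term vanishes and the $\alpha'$-term lies in $[-\theta/4,0]$. So the two centers $(0,\pm y_s)$ have cost at most $n(1+\eta)^z$.

**Claim 6.1.** *Under $\Sigma_0$, every two centers have cost greater than $(1+\varepsilon)n(1+\eta)^z$.*

*Proof.* A center with $\ell_1$-norm greater than 4 can be moved to 0 without increasing the cost. For a center $c=(u,y)$ put $\xi=Ay$. Taking $\sigma=-\mathrm{sgn}\,\xi$ and the best $\alpha,\alpha'$ gives
$$\|x_i-c\|_{\Sigma_0}\ge1+\eta+\tfrac12(\theta-\xi_i)_++\tfrac12\big(\|\xi\|_1/n-\theta/4\big)_+-2|u_i|.$$
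The last terms total at most 16 over the two centers.

Let $I$ be the larger cluster, and consider its center. If $\sum_{i\in I}(\theta-\xi_i)_+<\theta n/8$, then $\|\xi\|_1\ge3\theta n/8$. In either case the two middle terms total at least $\theta n/32$ over $I$. For large $n$, the average distance is therefore at least $1+\eta+\theta/64\ge(1+\eta)(1+\theta/96)$. Jensen's inequality completes the proof. ∎

Let the oracle for $\Sigma_0$ return a maximizing functional. This functional involves at most one $\sigma$. If $\sigma\in\Sigma_s$, or no $\sigma$ is involved, the same answer is valid for $\Sigma_s$, and we let the oracle for $\Sigma_s$ give it. For uniformly random $s$, Hoeffding's inequality gives $\Pr[\sigma\notin\Sigma_s]\le2e^{-n/32}$.

Suppose the algorithm makes at most $N$ calls. Fix its random bits and run it under $\Sigma_0$. Append $2n$ calls that evaluate its output. Except with probability $2(N+2n)e^{-n/32}$ over $s$, the run under $\Sigma_s$ is identical. In that event Claim 6.1 shows that the output is not a $(1+\varepsilon)$-approximation. Hence $N\ge e^{n/32}/3-2n$, which exceeds $d^{t/25}$ for large $b$. ∎

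## 7. Concluding remarks

Corollary 1.3 concerns classes that are closed under bounded distortion. It does not classify individual norms: $\ell_1$ has a linear time scheme, although the class of norms near it does not. We leave open whether the trace norm has a deterministic scheme with the running time of Theorem 1.1(b).

We have not optimized the polynomial in the exponent. For Euclidean $k$-means it is much larger than that of the randomized algorithm in [10].
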